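\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\rln}{R_{\mathrm{ln}}}
\newcommand{\cln}{C_{\mathrm{ln}}}
\newcommand{\lo}{\lambda_{\mathrm{o}}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{The last iterate of SGD for noiseless Least-Squares:\\ two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varre, Pillaud-Vivien and Flammarion proved three bounds on the last iterate of constant step-size stochastic gradient descent (SGD) for noiseless least-squares: $O(\ln(T)/T)$ under a fourth moment condition, $O(1/T)$ under logarithmic regularity, and $O(1/T^{1+\alpha\wedge\beta})$ under capacity and source conditions. We reprove all three, with the same hypotheses and no loss in the constants, by two independent arguments of about half a page each. (i) The first and third bounds follow from one explicit Lyapunov function: the risk, with its spectrum truncated according to the number of remaining steps. No convolution inequality has to be solved. (ii) The first and second bounds follow from the $O(1/T)$ rate obtained in 2026 by Derezi\'nski and Dong using complex analysis, and by Schliserman and Koren using a multiscale comparison. We prove this rate from the leave-one-out identity of Derezi\'nski and Dong by completing a square. The proof allows unbounded features in a Hilbert space and every step-size below $2/R$, where $R$ is the fourth moment constant.
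\end{abstract}

\section{Introduction}

When a linear model fits the data exactly, every stochastic gradient vanishes at the optimum. SGD should then converge with a constant step-size and without averaging. It is easy to bound the \emph{sum} of the expected risks along the trajectory, because the expected squared distance to the optimum decreases at each step by a multiple of the risk. The risk itself need not decrease, so this gives no rate for the \emph{last} iterate.

Varre, Pillaud-Vivien and Flammarion~\cite{vpf} obtained such rates. They unroll the recursion for the covariance of the iterates and deduce a convolution inequality that ties the current risk to all earlier ones. They close it by convolving a second time, which takes a different estimate of a sum for each of their three theorems. Later work removed the logarithm from their first theorem, using complex analysis~\cite{dd-ai} or a comparison across time scales~\cite{sk}. This note shows that none of these tools is needed.

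\myparagraph{Main contributions.}
\begin{itemize}
\item We give an elementary proof of the $O(1/T)$ rate under the fourth moment condition alone (Theorem~\ref{thm:standard}). Theorems~1 and~2 of~\cite{vpf} follow by substituting their step-sizes.
\item We prove the rate $O(1/T^{1+\alpha\wedge\beta})$ by iterating a one-step inequality (Theorem~\ref{thm:capacity}). This gives Theorem~3 of~\cite{vpf}, including the non-attainable case. At $\alpha=\beta=0$ it gives their Theorem~1 once more.
\end{itemize}
The rates are known, and the contribution lies in the proofs. These are written out in full and use no result from the papers cited.

\subsection{Related Work}

\myparagraph{The noiseless model.} Berthier, Bach and Gaillard~\cite{bbg} identified the rates under capacity and source conditions for the best iterate, working with norms weighted by negative powers of the covariance. The step to the last iterate was made in~\cite{vpf}, and we know of no other proof of its Theorem~3. Attia et al.~\cite{attia} and Garrigos et al.~\cite{garrigos} extended the rate $O(\ln(T)/T)$ to uniformly smooth convex losses. For least-squares, uniform smoothness means bounded features.

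\myparagraph{The rate $1/T$.} Derezi\'nski and Dong~\cite{dd-ai} first proved this rate, and their argument is the closest to our proof of Theorem~\ref{thm:standard}. They compare a product of random matrices with the products obtained by leaving one factor out. \emph{We take this idea from them.} They then prove a deterministic bound for products of positive contractions by means of Cauchy's estimate for the derivative of an analytic function. That is the difficult step of their proof, and it is the one we replace. Schliserman and Koren~\cite{sk} reach the rate for all step-sizes below $2/R$ and uniformly smooth quadratics. They adapt a technique that deletes blocks of updates of dyadic lengths, and that also treats general smooth convex losses up to logarithms. Our Lemma~\ref{lem:energy} is a quadratic form of the usual one-step inequality for SGD against a comparator, a version of which appears in~\cite{sk}. The simplification comes from applying it to the \emph{sum} of the leave-one-out differences.

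\myparagraph{Time-dependent Lyapunov functions.} In an earlier paper~\cite{dd-greedy}, Derezi\'nski and Dong propagate the risk backwards in time through quadratic forms that commute with the covariance. Our Eq.~\eqref{eq:h} is a weighted version of their recursion. They unroll it and estimate a convolution sum, whereas we exhibit a supersolution. Moreau envelopes with a parameter proportional to the remaining time appear in the last-iterate analyses of Grimmer and Shen~\cite{gs} and of Condat and Richt\'arik~\cite{cr}. For $\alpha=0$, our Lyapunov function is comparable to such an envelope. Splitting the spectrum at the level $1/(\gamma n)$ is also familiar from the study of averaged SGD~\cite{zou}.

\section{Set-up: SGD for noiseless Least-Squares}

Let $\h$ be a separable real Hilbert space and $(X,Y)$ a square-integrable random pair in $\h\times\mathbb{R}$. The risk of $\theta\in\h$ is $\risk(\theta)=\frac12\E(\scal{\theta}{X}-Y)^2$.

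\myparagraph{Covariance operator.} Let $H=\E[X\otimes X]$, with orthonormal eigenbasis $(v_i)$, eigenvalues $(\lambda_i)$ and largest eigenvalue $\lambda_{\max}$. Almost surely $X$ is orthogonal to $\ker H$, so we work in $(\ker H)^\perp$ and take all $\lambda_i>0$. For a function $g\geqslant0$, the expression $\scal{u}{g(H)u}$ means $\sum_i g(\lambda_i)\scal{u}{v_i}^2\in[0,\infty]$.

\myparagraph{Noiseless model.} We assume that $Y=\scal{\theta_*}{X}$ almost surely, so that
\[
\risk(\theta)=\tfrac12\scal{\theta-\theta_*}{H(\theta-\theta_*)}.
\]
Section~\ref{sec:capacity} also allows $\theta_*\notin\h$. In that case $\theta_*$ is a sequence of coordinates $(\theta_{*,i})$ with $\sum_i\lambda_i\theta_{*,i}^2<\infty$, and $Y=\sum_i\theta_{*,i}\scal{v_i}{X}$ is an orthogonal series in $L^2$.

\myparagraph{The algorithm.} Given independent copies $(x_t,y_t)_{t\geqslant0}$ of $(X,Y)$ and a step-size $\gamma>0$, set
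\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\gamma\,(\scal{\theta_t}{x_t}-y_t)\,x_t .
\end{equation}

\section{Convergence rates of the last iterate}

The six assumptions below are those of~\cite{vpf}, in the same order. Each pair has one condition on the features and one on the optimum.

\myparagraph{Summary of the results.} Corollaries~\ref{cor:one}, \ref{cor:two} and~\ref{cor:three} restate the three theorems of~\cite{vpf}. Table~\ref{tab:summary} shows how they are obtained. The proofs are in the Appendix.

\begin{table}[ht]
\centering
\begin{tabular}{cccl}
\toprule
Result of~\cite{vpf} & Assumptions & Rate & Obtained here from\\
\midrule
Theorem 1 & \ref{as:moment}, \ref{as:attain} & $\ln(T)/T$ & either Theorem~\ref{thm:standard} or Theorem~\ref{thm:capacity}\\
Theorem 2 & \ref{as:logH}, \ref{as:logM} & $1/T$ & Theorem~\ref{thm:standard}\\
Theorem 3 & \ref{as:capacity}, \ref{as:source} & $1/T^{1+\alpha\wedge\beta}$ & Theorem~\ref{thm:capacity}\\
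\bottomrule
\end{tabular}
\caption{The three bounds and their proofs. We write $\alpha\wedge\beta=\min(\alpha,\beta)$.}
\label{tab:summary}
\end{table}

\subsection{The standard setting}

\begin{assumption}[Fourth moment]\label{as:moment}
For some $R>0$, $\E\big[\|X\|^2\,X\otimes X\big]\preccurlyeq RH$.
\end{assumption}

\begin{assumption}[Attainable case]\label{as:attain}
The optimum $\theta_*$ belongs to $\h$.
\end{assumption}

\begin{theorem}\label{thm:standard}
Under Assumptions~\ref{as:moment} and~\ref{as:attain}, for all $0<\gamma<2/R$ and $T\geqslant0$,
\[
\E\risk(\theta_T)\leqslant\frac{1+\gamma R}{2\gamma\,(2-\gamma R)^2}\cdot\frac{\|\theta_*\|^2}{T+1}.
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 1]{vpf}}]\label{cor:one}
Under Assumptions~\ref{as:moment} and~\ref{as:attain}, for $T\geqslant2$ and $\gamma=(4R\ln T)^{-1}$,
\[
\E\risk(\theta_T)\leqslant 3R\,\|\theta_*\|^2\,\frac{\ln T}{T}.
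\]
\end{corollary}

At $\gamma=1/R$, Theorem~\ref{thm:standard} reads $\E\risk(\theta_T)\leqslant R\|\theta_*\|^2/(T+1)$. This is stated in~\cite{dd-ai}, in finite dimension and with an extra factor $3$, as a corollary of a theorem on positive contractions. The SGD factor $I-\gamma X\otimes X$ is a positive contraction only when $\gamma\|X\|^2\leqslant1$. Our proof works in expectation and needs no such bound, so it applies directly to Gaussian features, for example. The dependence on $2-\gamma R$ is quadratic here and cubic in~\cite{sk}.

\subsection{The logarithmic scale}

Fix a reference level $\lo\geqslant e\lambda_{\max}$.\footnote{This normalization is imposed in~\cite[Appendix C.2]{vpf}, at the end of the proof of Theorem~2. It cannot simply be dropped: if $X=1$ and $\lo\downarrow1$, then $\rln$ can be taken arbitrarily small and SGD with $\gamma=(14\rln)^{-1}$ diverges. The further condition $7\rln\leqslant\lo$ of~\cite{vpf} is not needed here.}

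\begin{assumption}[$\log$-regular features]\label{as:logH}
For some $\rln>0$,
\[
\E\big[\scal{X}{\ln(\lo H^{-1})X}\,X\otimes X\big]\preccurlyeq\rln H .
\]
\end{assumption}

\begin{assumption}[$\log$-regular optimum]\label{as:logM}
The constant $\cln=\scal{\theta_*}{\ln(\lo H^{-1})\theta_*}$ is finite.
\end{assumption}

\begin{corollary}[{\cite[Theorem 2]{vpf}}]\label{cor:two}
Under Assumptions~\ref{as:logH} and~\ref{as:logM}, for $T\geqslant1$ and $\gamma=(14\rln)^{-1}$,
\[
\E\risk(\theta_T)\leqslant\frac{10\,\rln\cln}{T}.
\]
\end{corollary}

These two assumptions are used only because they imply Assumptions~\ref{as:moment} and~\ref{as:attain}.

\subsection{Capacity and source conditions}\label{sec:capacity}

\begin{assumption}[Capacity]\label{as:capacity}
For some $\alpha\in[0,1)$ and $R_\alpha>0$,
\[
\E\big[\scal{X}{H^{-\alpha}X}\,X\otimes X\big]\preccurlyeq R_\alpha H .
\]
\end{assumption}

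\begin{assumption}[Source]\label{as:source}
For some $\beta>-1$, the constant $C_\beta=\sum_i\lambda_i^{-\beta}\theta_{*,i}^2$ is finite.
\end{assumption}

For $\alpha=\beta=0$ these are Assumptions~\ref{as:moment} and~\ref{as:attain}, with $R_0=R$ and $C_0=\|\theta_*\|^2$.

\begin{theorem}\label{thm:capacity}
Under Assumptions~\ref{as:capacity} and~\ref{as:source}, if $\kappa:=\gamma^{1-\alpha}R_\alpha\leqslant1/2$, then for all $T\geqslant0$,
\[
\E\risk(\theta_T)\leqslant\frac{K_T\,C_\beta}{2\gamma^{1+\beta}\,(T+1)^{1+\alpha\wedge\beta}},
\qquad\text{where}\quad K_T=\prod_{n=1}^T\Big(1+\frac{\kappa}{n^{1+\alpha}}\Big).
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 3]{vpf}}]\label{cor:three}
Let Assumptions~\ref{as:capacity} and~\ref{as:source} hold with $\alpha\in(0,1)$, and set $\xi_\alpha=\sum_{n\geqslant1}n^{-1-\alpha}$. If $\gamma^{1-\alpha}\leqslant(32\,\xi_\alpha R_\alpha)^{-1}$, then for $T\geqslant1$,
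\[
\E\risk(\theta_T)\leqslant2C_\beta\Big(\frac{1+\beta}{\gamma}\Big)^{1+\beta}\frac{1}{T^{1+\alpha\wedge\beta}}.
\]
\end{corollary}

\myparagraph{The role of $\alpha$.} The product $K_T$ is bounded when $\alpha>0$. It grows like $T^{\kappa}$ when $\alpha=0$, and the step-size of Corollary~\ref{cor:one} keeps this growth bounded. In Theorem~\ref{thm:capacity}, $\xi_\alpha$ affects only the constant and does not restrict the step-size.

\section{The one-step inequalities and proof outline}

\myparagraph{Normalized recursion.} Suppose $\theta_*\in\h$. Put $\eta_t=\theta_t-\theta_*$, $A_t=\gamma\,x_t\otimes x_t$, $A=\E A_t=\gamma H$ and $\|u\|_A^2=\scal{u}{Au}$. Then
\begin{equation}\label{eq:eta}
\eta_0=-\theta_*,\qquad\eta_{t+1}=(I-A_t)\eta_t,\qquad\risk(\theta_t)=\frac{\|\eta_t\|_A^2}{2\gamma}.
\end{equation}
Since $A_tu=\gamma\scal{x_t}{u}x_t$, Assumption~\ref{as:capacity} says that, with $\kappa=\gamma^{1-\alpha}R_\alpha$,
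\begin{equation}\label{eq:moment}
\E\scal{A_tu}{A^{-\alpha}A_tu}\leqslant\kappa\|u\|_A^2\qquad\text{for all }u\in\h.
\end{equation}
Assumption~\ref{as:moment} is the case $\alpha=0$, $\kappa=\gamma R$. The two lemmas below concern fixed vectors. We apply them conditionally on $x_0,\dots,x_{t-1}$, which are independent of $A_t$.

\myparagraph{Leaving one sample out.} Skipping one of $T+1$ updates gives a copy of $\eta_T$. The drop from $\E\|\eta_T\|^2$ to $\E\|\eta_{T+1}\|^2$, which dominates a multiple of the last risk, can therefore be written in $T+1$ ways~\cite{dd-ai}. When we add them up, the only term that needs an idea involves the sum $\zeta_t$ of the changes caused by skipping each update. This sum obeys an SGD recursion whose target is the current error: $\zeta_{t+1}=\zeta_t-A_t(\zeta_t-\eta_t)$. The next lemma shows that the decrease of $\eta_t$ pays for any growth of $\zeta_t$.

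\begin{lemma}[Energy]\label{lem:energy}
Under Assumption~\ref{as:moment}, let $\kappa=\gamma R$ and $c=2-\kappa>0$. For all $u,w\in\h$,
\begin{align}
\E\|u-A_tu\|^2&\leqslant\|u\|^2-c\,\|u\|_A^2,\label{eq:down}\\
\E\|w-A_t(w-u)\|^2&\leqslant\|w\|^2+c^{-1}\|u\|_A^2.\label{eq:up}
\end{align}
\end{lemma}

\myparagraph{Truncating the spectrum.} For $n\geqslant1$, define
\[
g_n(a)=\min\big\{a,\ n^{-1-\alpha}a^{-\alpha}\big\},\qquad V_n(u)=\scal{u}{g_n(A)u}.
\]
We use $V_n$ when $n-1$ steps remain. The two branches of $g_n$ meet at $a=1/n$. Eigendirections of $A$ below this level contract little in the remaining time, so they keep the weight they have in the risk. Those above it get the weight $a^{-\alpha}$, rescaled, for which~\eqref{eq:moment} controls the noise.

\begin{lemma}[Lyapunov step]\label{lem:step}
Under Assumption~\ref{as:capacity}, suppose $\kappa=\gamma^{1-\alpha}R_\alpha\leqslant1/2$. Then $A\preccurlyeq I/2$, and for all $n\geqslant1$ and $u\in\h$,
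\[
\E\,V_n(u-A_tu)\leqslant\Big(1+\frac{\kappa}{n^{1+\alpha}}\Big)V_{n+1}(u).
\]
\end{lemma}

Applied $T$ times, this lemma leads from $V_1(\eta_T)=2\gamma\risk(\theta_T)$ back to the deterministic quantity $V_{T+1}(\theta_*)$, which the source condition bounds.

\section{Conclusion and Perspectives}

The three theorems of~\cite{vpf} follow from Lemmas~\ref{lem:energy} and~\ref{lem:step}, each of which concerns a single SGD step. Neither lemma uses the rank of $A_t$. For $\theta_*\in\h$, both arguments apply to any i.i.d.\ positive operators with mean $A$ satisfying~\eqref{eq:moment}, and hence to mini-batches and to block Kaczmarz methods. They do use the linearity of the updates. They therefore leave open the question, raised in~\cite{sk}, of a logarithm-free rate for general smooth convex losses.

\appendix
\section*{Appendix}

Appendix~\ref{app:lemmas} proves the two lemmas, and Appendix~\ref{app:main} the theorems and corollaries. Theorem~\ref{thm:standard} uses only Lemma~\ref{lem:energy}, and Theorem~\ref{thm:capacity} only Lemma~\ref{lem:step}.

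\section{Proofs of the one-step inequalities}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:energy}}

For $v,w\in\h$, expand the square and use~\eqref{eq:moment} with $\alpha=0$:
\[
\E\|w-A_tv\|^2\leqslant\|w\|^2-2\scal{w}{Av}+\kappa\|v\|_A^2=\|w\|^2-2\scal{w-v}{Av}-c\|v\|_A^2 .
\]
Taking $v=w=u$ gives~\eqref{eq:down}. Taking $v=w-u$ gives~\eqref{eq:up}, because $-2\scal{u}{Av}-c\|v\|_A^2\leqslant c^{-1}\|u\|_A^2$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $v$ be a unit eigenvector of $A$ with eigenvalue $a$. By~\eqref{eq:moment} and Jensen's inequality, $\kappa a\geqslant a^{-\alpha}\,\E[\scal{v}{A_tv}^2]\geqslant a^{2-\alpha}$. Hence $a\leqslant\kappa^{1/(1-\alpha)}\leqslant1/2$.

Write $p=1+\alpha\in[1,2)$. Since $g_n(a)\leqslant n^{-p}a^{-\alpha}$, Eq.~\eqref{eq:moment} gives $\E V_n(A_tu)\leqslant\kappa n^{-p}\|u\|_A^2$. Expanding the square,
\begin{equation}\label{eq:h}
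\E\,V_n(u-A_tu)\leqslant\scal{u}{h(A)u},\qquad h(a):=(1-2a)\,g_n(a)+\kappa n^{-p}a .
\end{equation}
It remains to check that $h\leqslant(1+\kappa n^{-p})\,g_{n+1}$ on $(0,1/2]$. Let $s=1/(n+1)$.

If $a\leqslant s$, then $g_{n+1}(a)=a$, and the claim follows from $g_n(a)\leqslant a$.

If $a>s$, then $g_{n+1}(a)=s^pa^{-\alpha}$, and
\[
h(a)\leqslant\frac{1-2a+\kappa a^p}{n^pa^{\alpha}}
\leqslant\frac{1-2s+\kappa s^p}{n^pa^{\alpha}}
\leqslant\frac{(ns)^p+\kappa s^p}{n^pa^{\alpha}}
=(1+\kappa n^{-p})\,g_{n+1}(a).
\]
The first inequality uses $g_n(a)\leqslant n^{-p}a^{-\alpha}$ and $1-2a\geqslant0$. The second holds because $\kappa p<2$, so the numerator is decreasing on $[0,1]$. The third is $1-2s\leqslant(1-s)^2\leqslant(1-s)^p=(ns)^p$. \qed

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:standard}}

Let $\kappa=\gamma R$, $c=2-\kappa$ and $N=T+1$. For $0\leqslant k\leqslant T$, let $\eta_t+d_t^k$ be the trajectory~\eqref{eq:eta} with $A_k$ replaced by $0$. Then $d_t^k=0$ for $t\leqslant k$, and
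\[
d_{k+1}^k=A_k\eta_k,\qquad d_{t+1}^k=(I-A_t)\,d_t^k\quad\text{for }t>k .
\]
So $\zeta_t=\sum_{k=0}^Td_t^k$ satisfies $\zeta_0=0$ and $\zeta_{t+1}=\zeta_t-A_t(\zeta_t-\eta_t)$ for $t\leqslant T$. All these vectors are square-integrable by~\eqref{eq:down}.

The samples are i.i.d., so each $\eta_N+d_N^k$ has the law of $\eta_T$. Expanding its squared norm and summing over $k$,
\begin{equation}\label{eq:loo}
N\big(\E\|\eta_T\|^2-\E\|\eta_N\|^2\big)=2\,\E\scal{\eta_N}{\zeta_N}+\sum_{k=0}^T\E\|d_N^k\|^2 .
\end{equation}
By Lemma~\ref{lem:energy} with $u=\eta_t$ and $w=\zeta_t$, the quantity $\E\big[\|\eta_t\|^2+c^2\|\zeta_t\|^2\big]$ is non-increasing for $t\leqslant N$. Therefore
\[
2\,\E\scal{\eta_N}{\zeta_N}\leqslant\frac1c\,\E\big[\|\eta_N\|^2+c^2\|\zeta_N\|^2\big]\leqslant\frac{\|\theta_*\|^2}{c}.
\]
Next, apply~\eqref{eq:down} to $d_t^k$ for $t>k$, then~\eqref{eq:moment}, then~\eqref{eq:down} summed along $(\eta_k)$:
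\[
\sum_{k=0}^T\E\|d_N^k\|^2\leqslant\sum_{k=0}^T\E\|A_k\eta_k\|^2\leqslant\kappa\sum_{k=0}^T\E\|\eta_k\|_A^2\leqslant\frac{\kappa\|\theta_*\|^2}{c}.
\]
By~\eqref{eq:down}, the left side of~\eqref{eq:loo} is at least $cN\,\E\|\eta_T\|_A^2=2\gamma cN\,\E\risk(\theta_T)$. Hence $2\gamma c^2N\,\E\risk(\theta_T)\leqslant(1+\kappa)\|\theta_*\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}

Suppose first that $\theta_*\in\h$. Since $A\preccurlyeq I$, we have $V_1(u)=\|u\|_A^2$. Lemma~\ref{lem:step} with $n=1,\dots,T$ gives
\[
2\gamma\,\E\risk(\theta_T)=\E V_1(\eta_T)\leqslant K_1\,\E V_2(\eta_{T-1})\leqslant\dots\leqslant K_T\,V_{T+1}(\theta_*).
\]
Let $b=\alpha\wedge\beta$. For $0<a\leqslant1$, since $0\leqslant1+b\leqslant1+\alpha$ and $b\leqslant\beta$,
\[
g_n(a)=a\min\{1,(na)^{-1-\alpha}\}\leqslant a\,(na)^{-1-b}\leqslant n^{-1-b}a^{-\beta}.
\]
Thus $V_{T+1}(\theta_*)\leqslant(T+1)^{-1-b}\gamma^{-\beta}C_\beta$, which proves the bound.

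If $\theta_*\notin\h$, keep only its first $m$ coordinates, which does not increase $C_\beta$. Let $Y^m$ and $\theta_T^m$ be the resulting label and iterate, with the same inputs. Since $Y^m\to Y$ in $L^2$, the convergence is almost sure along a subsequence. Along it, $\theta_T^m\to\theta_T$ almost surely by~\eqref{eq:sgd}. For a test point $(X,Y)$ independent of the samples, Fatou's lemma applied to $\frac12(\scal{\theta_T^m}{X}-Y^m)^2$ carries the bound to the limit. \qed

\subsection{Proofs of Corollaries~\ref{cor:one}, \ref{cor:two} and~\ref{cor:three}}

When $\gamma R\leqslant1/2$, Theorem~\ref{thm:standard} gives
\begin{equation}\label{eq:third}
\E\risk(\theta_T)\leqslant\frac{\|\theta_*\|^2}{3\gamma T}.
\end{equation}

\myparagraph{Corollary~\ref{cor:one}.} Here $\kappa=\gamma R=1/(4\ln T)\leqslant1/2$, and~\eqref{eq:third} is the claim with $4/3$ in place of $3$.

Alternatively, use Theorem~\ref{thm:capacity} with $\alpha=\beta=0$. We have $K_T\leqslant(1+\kappa)T^\kappa=(1+\kappa)e^{1/4}$. Since $4\ln T\geqslant\min(T,8)$ for $T\geqslant2$, we also have $(1+\kappa)/(T+1)\leqslant9/(8T)$. This gives the claim with constant $\frac94e^{1/4}<3$. \qed

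\myparagraph{Corollary~\ref{cor:two}.} Since $\ln(\lo/\lambda_i)\geqslant1$ for all $i$, Assumption~\ref{as:moment} holds with $R=\rln$, and $\|\theta_*\|^2\leqslant\cln$. Then $\gamma R=1/14$, and~\eqref{eq:third} gives the claim with $14/3$ in place of $10$. \qed

\myparagraph{Corollary~\ref{cor:three}.} Here $\kappa\leqslant\kappa\xi_\alpha\leqslant1/32$, so Theorem~\ref{thm:capacity} applies with $K_T\leqslant e^{\kappa\xi_\alpha}\leqslant e^{1/32}$. The claim follows from $K_T/2<1<2e^{-1/e}\leqslant2(1+\beta)^{1+\beta}$. \qed

\end{document}
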